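# The Minimum Failure Probability of Partitioned Linear Codes for Defects and Erasures at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitioned linear block code (PLBC) spends $l$ redundant bits on masking stuck-at defects and $r$ bits on correcting erasures. For defect probability $\beta$ and erasure probability $\alpha$, Kim and Kumar chose $(l,r)$ by minimizing the bound $2^{-l}(1+\beta)^n+2^{-r}(1+\alpha)^n$ on the probability of recovery failure. We ask how much better any binary PLBC can do when every defect must be masked, as in their scheme, and decoding ties are broken uniformly. For fixed $\alpha,\beta$ and redundancy rates in an explicit region, we determine the minimum failure probability up to a factor $1+o(1)$, both for a given allocation and for the best allocation. The latter result covers an interval of code rates ending at $1-\alpha-\beta$, except for at most two critical rates. When $l$ is too large, leaving cells idle improves the bound exponentially, and within the region no other structure does better. When both optimal redundancy rates also exceed their critical values and $(1+\alpha)(1+\beta)<16/9$, the Kim–Kumar allocation is asymptotically optimal over all PLBCs, and their minimized bound is loose by a factor of exactly two. The converse rests on a finite-length reduction from an arbitrary nested code to two ordinary erasure codes.

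## I. INTRODUCTION

Kuznetsov and Tsybakov [1] showed that a memory with stuck cells can be used efficiently even if only the writer knows which cells are stuck. To handle transient errors as well, Tsybakov [2] and Heegard [3] used two nested linear codes $\mathcal C_0\subseteq\mathcal C$. A message selects a coset of $\mathcal C_0$ in $\mathcal C$, and the writer picks a word of that coset that agrees with the stuck cells. Such an $[n,k,l]$ partitioned linear block code (PLBC) has masking redundancy $l=\dim\mathcal C_0$ and error-correcting redundancy $r=n-k-l$.

Kim and Kumar [4] asked how $n-k$ should be divided between $l$ and $r$. For the binary defect and erasure channel (BDEC), and for codes with binomial weight distributions, they bounded the probability of recovery failure by

$$2^{-l}(1+\beta)^n+2^{-r}(1+\alpha)^n. \tag{1}$$

They proposed the allocation that minimizes (1), whose real-valued interior solution is

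$$\check l=\frac12\Big(n-k+n\log\frac{1+\beta}{1+\alpha}\Big). \tag{2}$$

Their simulations of partitioned BCH codes support this choice. They leave open whether other nested codes, with the same allocation or a different one, could do much better.

Masking defects with $\mathcal C_0$ is dual to correcting erasures with $\mathcal C_0^\perp$ [5]. One might therefore apply an erasure-channel converse to $\mathcal C_0^\perp$ and to $\mathcal C$ and add the results. The sum is not a lower bound, and it can exceed the true minimum by an exponential factor (Remark 9). The reader needs only the coset of the stored word, so light words of $\mathcal C_0$ make some erasures harmless. In quantum coding this effect is called degeneracy. A converse has to weigh what degeneracy gains against erasures and what it loses against defects.

Our contributions are as follows.

1. We reduce any PLBC, at any length, to two ordinary erasure codes (Theorem 5). Its degeneracy appears as one random number of idle cells, which enters both the defect bound and the erasure bound.
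2. For a given allocation whose reduced redundancy rates are *regular* (Definition 6), we find the minimum failure probability up to a factor $1+o(1)$ (Theorem 8). A random nested code on a suitable subset of the cells attains it.
3. Under the same regularity condition, we solve the allocation problem over all PLBCs with the same accuracy (Theorem 10). This gives a range of rates where rounding (2) is asymptotically optimal (Corollary 11). Closer to the rate limit, (2) can fail altogether (Remark 12).

We know of no earlier converse for the allocation problem that matches a construction in its exponent, let alone in its leading constant. Later work on stuck cells with errors includes distance-based bounds and algebraic constructions [6], [7]. Tyagi and Narayan [8] bound the exponent of all codes with encoder side information, and such a bound does not depend on the allocation. Moulin and Wang [9] obtain achievable exponents by letting the bin size depend on the state, which a fixed allocation does not allow.

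For the erasure channel alone, finite-length bounds appear in [10]. Barg and McGregor [11] proved that the random coding exponent can be tight below the critical rate for binary symmetric and Gaussian channels. For the quantum erasure channel, converses that allow degeneracy include the rate bounds of [12] and the exponent above a critical rate in [13].

Several of our ingredients are borrowed. Appending idle coordinates is a standard way to make a quantum code degenerate [14]. Changing the channel law on one part of a block and applying another bound to the rest goes back to the straight-line bound [15]. The tools used for ordinary erasure codes are credited in Appendix B. The new step is an adaptive inspection of the cells that serves the defects and the erasures at once.

Section II fixes the model and the facts about erasure codes that we need. Section III gives the construction, the converse and the optimal allocation. Section IV lists what remains open.

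## II. CHANNEL MODEL AND CODES: PRELIMINARIES

### A. Channel Model

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A *$p$-random* set contains each cell independently with probability $p$. In the BDEC, the set $\mathcal U$ of stuck cells is $\beta$-random and the stuck values are independent fair bits. Only the encoder knows them. An independent $\alpha$-random set $\mathcal E$ of cells is erased when the memory is read.

Logarithms are binary, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary divergence. We write $u_n\sim v_n$ if $u_n/v_n\to1$. All codes are binary and linear. For a code $\mathcal D$ and a set of cells $\mathcal A$, the subcode supported in $\mathcal A$ is denoted by $\mathcal D(\mathcal A)$.

### B. Partitioned Linear Block Codes

An $[n,k,l]$ PLBC is a pair $\mathcal C_0\subseteq\mathcal C\subseteq\mathbb F_2^n$ of dimensions $l$ and $k+l$. As in [4], the encoder solves a linear system for a word of the message coset that matches all stuck cells. If there is none, a recovery failure is counted. The decoder solves a linear system for a word of $\mathcal C$ that matches the unerased cells, and we let it choose uniformly among the solutions.

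The stuck values must satisfy one parity condition for each dimension of $\mathcal C_0^\perp(\mathcal U)$. The decoder's solutions form a coset of $\mathcal C(\mathcal E)$, and those with the correct message form a coset of $\mathcal C_0(\mathcal E)$. The two stages therefore fail with probabilities

$$P_{\rm enc}=\mathbb E\Big[1-\frac1{|\mathcal C_0^\perp(\mathcal U)|}\Big],\qquad P_{\rm dec}=\mathbb E\Big[1-\frac{|\mathcal C_0(\mathcal E)|}{|\mathcal C(\mathcal E)|}\Big]. \tag{3}$$

The probability of recovery failure is $P_{\rm f}=P_{\rm enc}+P_{\rm dec}-P_{\rm enc}P_{\rm dec}$. In particular, $P_{\rm f}\sim P_{\rm enc}+P_{\rm dec}$ whenever $P_{\rm f}\to0$.

Let $P^*(n,k,l)$ be the minimum of $P_{\rm f}$ over all $[n,k,l]$ PLBCs, and let $P^*(n,k)=\min_l P^*(n,k,l)$.

**Remark 1.** If the encoder chooses uniformly among its solutions, the stored word is uniform on $\mathcal C$, and no decoder improves on (3). Our bounds do not cover schemes in which encoder and decoder share a preference among the solutions, or schemes that leave defects unmasked.

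For the same reason, we treat $1-\alpha-\beta$ as the rate limit of exact masking, although [4, Proposition 2] states it as the channel capacity. Leaving a fraction $\eta$ of the defects unmasked gives the Gel'fand–Pinsker rate $1-\alpha-\beta+\beta h(\eta)-(1-\alpha)h(\beta\eta)$, which is larger for small $\eta>0$.

### C. Ordinary Erasure Codes

For $0<p<1$, define

$$\varepsilon_p(N,j)=\min_{\mathcal D}\ \mathbb E\big[1-1/|\mathcal D(\mathcal F)|\big],$$

where $\mathcal F$ is $p$-random and $\mathcal D$ ranges over the codes of length $N$ and codimension at most $\max\{j,0\}$. This quantity is nonincreasing in $j$. Appending a coordinate that is always zero shows that

$$\varepsilon_p(N,j)\ge\varepsilon_p(N+1,j+1)\qquad(j\ge0). \tag{4}$$

Let $\psi_j(i)=\mathbb E[1-2^{-\nu}]$, where $\nu$ is the dimension of the kernel of a uniformly random binary $j\times(j+i)$ matrix. Appendix A shows that $\psi_j(i)$ increases with $j$ to a limit $\psi(i)$. The benchmark given by random codes is

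$$\phi_p(N,j)=\sum_{u=0}^N\binom Nu p^u(1-p)^{N-u}\,\psi(u-j). \tag{5}$$

We also use two thresholds on the redundancy rate,

$$\kappa_p=\frac{2p}{1+p},\qquad \omega_p=h(\tau_p),\quad\text{where }\ \tau_p=\frac{1-\sqrt{1-\kappa_p}}2 .$$

Here $1-\kappa_p$ is the critical rate of the erasure channel. Since $\kappa_p=4\tau_p(1-\tau_p)<h(\tau_p)$, we have $p<\kappa_p<\omega_p<1$. The random coding exponent at redundancy rate $x$ is

$$E_p(x)=\max_{0\le s\le1}\big[sx-\log(1-p+p2^s)\big]=\begin{cases}0,&x\le p,\\ D(x\|p),&p<x\le\kappa_p,\\ x-\log(1+p),&x>\kappa_p.\end{cases} \tag{6}$$

**Lemma 2.** Let $N\to\infty$ and $j/N\to x\in(p,1)$ with $x\ne\kappa_p$. Then $\phi_p(N,j)\sim c\,\gamma_p(N,j)$, where

- for $x>\kappa_p$: $\ \gamma_p(N,j)=2^{-j}(1+p)^N$ and $c=1/2$;
- for $x<\kappa_p$: $\ \gamma_p(N,j)=\binom Nj p^j(1-p)^{N-j}$ and $c=\sum_{i\in\mathbb Z}\psi(i)\sigma^{-i}$, with $\sigma=\frac{x(1-p)}{p(1-x)}$.

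In both cases $\phi_p(N,j)=2^{-NE_p(x)+o(N)}$. Moreover, with $z=\min\{x,\kappa_p\}$,

$$\frac{\gamma_p(N-1,j-1)}{\gamma_p(N,j)}\to\frac zp,\qquad \frac{\gamma_p(N-1,j)}{\gamma_p(N,j)}\to\frac{1-z}{1-p}. \tag{7}$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Let $N\to\infty$ and $j/N\to x\in(p,\omega_p)$ with $x\ne\kappa_p$. Then $\varepsilon_p(N,j)\ge(1-o(1))\,\phi_p(N,j)$.

*Proof.* See Appendix B. ∎

By passing to subsequences, Lemma 3 holds uniformly when $j/N$ stays in a compact subset of $(p,\omega_p)\setminus\{\kappa_p\}$.

## III. REDUNDANCY ALLOCATION OVER ALL PLBCS

### A. Upper Bound: Idle Cells

A cell can be taken out of use by placing its unit vector in $\mathcal C_0$. This costs one bit of masking redundancy. Afterwards, neither a defect nor an erasure in that cell matters.

**Proposition 4.** For all $n,k,l$,

$$P^*(n,k,l)\le\Phi(n,k,l):=\min_{0\le m\le l}\big[\phi_\beta(n-m,l-m)+\phi_\alpha(n-m,r)\big]. \tag{8}$$

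*Proof.* Choose an $[n-m,k,l-m]$ PLBC $\mathcal C_0'\subseteq\mathcal C'$ uniformly at random. Then $(\mathcal C_0')^\perp$ and $\mathcal C'$ are uniform codes of codimensions $l-m$ and $r$.

A uniform code of codimension $j$ can be generated as a random subcode of the kernel of a uniform matrix with $j$ rows. Given $u$ erasures, its average failure probability is therefore at most $\psi_j(u-j)\le\psi(u-j)$. By (3), the average of $P_{\rm enc}+P_{\rm dec}$ is at most the bracket in (8).

Finally, the pair $\mathcal C_0'\oplus\mathbb F_2^m\subseteq\mathcal C'\oplus\mathbb F_2^m$ is an $[n,k,l]$ PLBC with the same $P_{\rm enc}$ and $P_{\rm dec}$. ∎

### B. Lower Bound: Reduction to Erasure Codes

In a general PLBC, a cell may become idle only after certain other cells have been erased. Algorithm 1 finds such cells while it assigns random labels to the others. The labels are $\mathsf e$ (erased), $\mathsf d$ (defective) and $\mathsf o$ (neither). No cell receives both $\mathsf e$ and $\mathsf d$, and this lets us charge every idle cell to the masking redundancy.

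Let $\xi_1,\dots,\xi_n$ be any random sequence of labels whose conditional probabilities

$$a_t=P(\xi_t=\mathsf e\mid\xi_1,\dots,\xi_{t-1}),\qquad b_t=P(\xi_t=\mathsf d\mid\xi_1,\dots,\xi_{t-1})$$

lie in $(0,1)$. Let $S_t$ and $S_t'$ count the labels $\mathsf e$ and $\mathsf d$ among the first $t$.

> **Algorithm 1: Joint inspection**
>
> **Input:** the code $\mathcal C_0$, the labels, and an integer $g\ge0$.
>
> Set $\mathcal J=\{1,\dots,n\}$, $\mathcal A=\mathcal B=\mathcal I=\emptyset$ and $t=0$.
>
> **While** $\mathcal C_0(\mathcal A\cup\mathcal J)\ne\{\mathbf 0\}$ and $t-|\mathcal A|<g$:
>
> 1. Remove from $\mathcal J$ the first cell $i$ at which some word of $\mathcal C_0(\mathcal A\cup\mathcal J)$ is nonzero.
> 2. If $\mathcal C_0(\mathcal A\cup\{i\})\ne\{\mathbf 0\}$, add $i$ to the idle set $\mathcal I$.
> 3. Otherwise, increase $t$ by one and give $i$ the label $\xi_t$. Add $i$ to $\mathcal A$ if $\xi_t=\mathsf e$, and to $\mathcal B$ if $\xi_t=\mathsf d$.
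>
> **Output:** $T=t$ and $M=l-(T-S_T)$.

Define the likelihood ratios

$$L_\alpha=\prod_{t\le T:\ \xi_t=\mathsf e}\frac{\alpha}{a_t}\prod_{t\le T:\ \xi_t\ne\mathsf e}\frac{1-\alpha}{1-a_t},\qquad L_\beta=\prod_{t\le T:\ \xi_t=\mathsf d}\frac{\beta}{b_t}\prod_{t\le T:\ \xi_t\ne\mathsf d}\frac{1-\beta}{1-b_t}.$$

**Theorem 5.** For every $[n,k,l]$ PLBC, we have $\max\{0,l-g\}\le M\le l$ and

$$P_{\rm dec}\ge\mathbb E\big[L_\alpha\,\varepsilon_\alpha(n-M-T,\ r-S_T)\big], \tag{9}$$

$$P_{\rm enc}\ge\mathbb E\big[L_\beta\,\varepsilon_\beta(n-M-T,\ l-M-S'_T)\,\mathbf 1\{M>l-g\}\big]. \tag{10}$$

*Proof.* The proof has four parts.

*1) Invariants.* The following hold after every pass through the loop.

- (I1) $\mathcal C_0(\mathcal A)=\{\mathbf 0\}$.
- (I2) For each $i\in\mathcal I$, some word of $\mathcal C_0(\mathcal A\cup\{i\})$ equals $1$ at $i$.
- (I3) $\dim\mathcal C_0(\mathcal A\cup\mathcal J)=l-|\mathcal I|-(t-|\mathcal A|)$.

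The test in Step 2 gives (I1) and (I2), and (I1) guarantees that the cell in Step 1 exists. For (I3), the label $\mathsf e$ leaves $\mathcal A\cup\mathcal J$ unchanged. Every other outcome removes a cell in the support of $\mathcal C_0(\mathcal A\cup\mathcal J)$, which lowers the dimension by exactly one.

At termination, (I3) reads $\dim\mathcal C_0(\mathcal A\cup\mathcal J)=M-|\mathcal I|$, so $M\ge0$. The stopping rule gives $M\ge l-g$, and $M\le l$ because $S_T\le T$. If $M>l-g$, the loop ended because this dimension reached zero, and then $|\mathcal I|=M$.

*2) A conditional bound.* Let $\mathcal X$ and $\mathcal Y$ be disjoint sets of cells, and let $\mathcal D$ be a code of codimension at most $j$ on $\mathcal X\cup\mathcal Y$. For a $p$-random subset $\mathcal F$ of $\mathcal Y$, we claim that

$$\mathbb E\big[1-1/|\mathcal D(\mathcal X\cup\mathcal F)|\big]\ge\varepsilon_p(|\mathcal Y|,\ j-|\mathcal X|). \tag{11}$$

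Put $v=\dim\mathcal D(\mathcal X)$. The projection $\bar{\mathcal D}$ of $\mathcal D$ on $\mathcal Y$ has codimension at most $j-|\mathcal X|+v$, and $\dim\mathcal D(\mathcal X\cup\mathcal F)=v+\dim\bar{\mathcal D}(\mathcal F)$. Adding at most $v$ generators to $\bar{\mathcal D}$ gives a code $\mathcal D^+$ of codimension at most $\max\{j-|\mathcal X|,0\}$. Since $\dim\mathcal D^+(\mathcal F)\le v+\dim\bar{\mathcal D}(\mathcal F)$, the claim follows.

*3) Erasures.* The variable $T$ is a bounded stopping time for the labels. Reweight their law by $L_\alpha$. Each label that is read now equals $\mathsf e$ with conditional probability $\alpha$. Declare a labelled cell erased if its label is $\mathsf e$, and erase each unlabelled cell independently with probability $\alpha$. Every cell is selected before its label is read, so the resulting set $\mathcal E$ is $\alpha$-random.

Remove $M-|\mathcal I|$ further cells from $\mathcal J$ by repeating Step 1, without reading labels. This leaves a set $\mathcal J'$ of $n-M-T$ unlabelled cells with $\mathcal C_0(\mathcal A\cup\mathcal J')=\{\mathbf 0\}$. Hence $\mathcal C(\mathcal A\cup(\mathcal E\cap\mathcal J'))$ embeds in $\mathcal C(\mathcal E)/\mathcal C_0(\mathcal E)$.

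The code $\mathcal C(\mathcal A\cup\mathcal J')$ has codimension at most $r$ on $\mathcal A\cup\mathcal J'$, and $|\mathcal A|=S_T$. Applying (11) conditionally on the labels read, and using (3), gives (9).

*4) Defects.* Reweight by $L_\beta$ instead. Declare a labelled cell stuck if its label is $\mathsf d$, and make each unlabelled cell stuck independently with probability $\beta$. The resulting set $\mathcal U$ is $\beta$-random.

Suppose that $M>l-g$, so that $|\mathcal I|=M$ and $|\mathcal J|=n-M-T$. The code $\mathcal C_0^\perp(\mathcal B\cup\mathcal I\cup\mathcal J)$ has dimension at least $|\mathcal B|+M+|\mathcal J|-l$. Its words vanish on $\mathcal A$ and are orthogonal to the words in (I2), so they also vanish on $\mathcal I$. Thus $\mathcal C_0^\perp(\mathcal B\cup\mathcal J)$ has codimension at most $l-M$ on $\mathcal B\cup\mathcal J$. Since $|\mathcal B|=S_T'$, (11) and (3) give (10). ∎

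### C. Minimum Failure Probability for a Given Allocation

The next definition ensures that the two erasure codes in Theorem 5 typically lie in the range of Lemma 3.

**Definition 6.** A pair $(x,y)$ of masking and erasure redundancy rates is *regular* if $x>\beta$, $y>\alpha$, $x+y<1$, $x\ne\kappa_\beta$, $y\ne\kappa_\alpha$, and

$$x-\kappa_\beta<(1-\theta)(\omega_\beta-\kappa_\beta),\qquad y-\kappa_\alpha<(1-\theta)(\omega_\alpha-\kappa_\alpha), \tag{12}$$

where $\theta=x/(1-\min\{y,\kappa_\alpha\})$.

Since $x+y<1$, we have $\theta<1$. Thus (12) holds automatically when $x<\kappa_\beta$ and $y<\kappa_\alpha$, and it also allows both rates to exceed their critical values.

**Lemma 7.** Consider any sequence of $[n,k,l]$ PLBCs with $\liminf k/n>0$. Let $m_0\in[0,l]$ and $r'\ge r$ be integers such that $\big(\frac{l-m_0}{n-m_0},\frac{r'}{n-m_0}\big)$ converges to a regular pair $(x,y)$. Put

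$$F_0(m)=\phi_\beta(n-m,l-m),\qquad F_1(m)=\phi_\alpha(n-m,r').$$

Then, for every fixed integer $K\ge1$,

$$P_{\rm enc}+P_{\rm dec}\ge(1-o(1))\min\Big\{F_1(m_0-K),\ \min_{\substack{m\ge0\\|m-m_0|<K}}\big[F_0(m)+F_1(m)\big],\ F_0(m_0+K)\Big\}, \tag{13}$$

where the first entry is omitted if $m_0<K$.

*Proof.* See Appendix C. ∎

**Theorem 8.** Let $l/n\to\lambda$ and $r/n\to\rho$ with $\lambda+\rho<1$. Let $\mu$ be the least $u\in[0,\lambda]$ for which

$$E_\beta\Big(\frac{\lambda-u}{1-u}\Big)\le E_\alpha\Big(\frac{\rho}{1-u}\Big).$$

If the reduced pair $(x,y)=\big(\frac{\lambda-\mu}{1-\mu},\frac{\rho}{1-\mu}\big)$ is regular, then

$$P^*(n,k,l)\sim\Phi(n,k,l)=2^{-n(1-\mu)E_\beta(x)+o(n)},$$

and every minimizer in (8) is $\mu n+o(n)$.

*Proof.* See Appendix D. ∎

**Remark 9.** Take $\alpha=\beta=0.02$ and $(\lambda,\rho)=(0.055,0.045)$. Then $\mu=0.01$, and $x=y=1/22$ is a regular pair above the critical value $\kappa_\alpha\approx0.039$. Theorem 8 gives

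$$P^*(n,k,l)=2^{-r}(1+\alpha)^{0.99n+o(n)}.$$

This is exponentially smaller than (1). By Lemmas 2 and 3, it is also exponentially smaller than the failure probability of every ordinary linear erasure code of length $n$ and redundancy $r$. A converse for erasure codes therefore cannot be applied directly to $\mathcal C$.

### D. Optimal Allocation

For $0<R<1-\alpha-\beta$, let $(x^*,y^*)$ be the unique solution of

$$x^*+y^*=1-R,\qquad E_\beta(x^*)=E_\alpha(y^*). \tag{14}$$

Both coordinates decrease strictly with $R$, and they tend to $(\beta,\alpha)$ as $R\to1-\alpha-\beta$. Condition (12) is preserved when $x$ and $y$ decrease. For every channel, the pair $(x^*,y^*)$ is therefore regular on a nonempty interval of rates ending at $1-\alpha-\beta$, except for at most two points.

**Theorem 10.** Let $k/n\to R\in(0,1-\alpha-\beta)$, and suppose that $(x^*,y^*)$ is regular. Then

$$P^*(n,k)\sim\min_{0\le l\le n-k}\Phi(n,k,l)=2^{-nE_\beta(x^*)+o(n)},$$

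and every optimal allocation $l^*$ satisfies $l^*/n\to x^*$.

*Proof.* See Appendix E. ∎

**Corollary 11.** In Theorem 10, suppose also that $x^*>\kappa_\beta$, $y^*>\kappa_\alpha$ and $(1+\alpha)(1+\beta)<16/9$. Let $\delta_n$ be the distance from $\check l$ in (2) to the nearest integer. Then

$$P^*(n,k)\sim\cosh(\delta_n\ln2)\,\sqrt{2^{-(n-k)}(1+\alpha)^n(1+\beta)^n}, \tag{15}$$

which is one half of the minimum of (1) over integer allocations. Every optimal allocation satisfies $|l^*-\check l|\le\delta_n+o(1)$.

*Proof.* Write $\Pi$ for the square root in (15), and put $\zeta=2/((1+\alpha)(1+\beta))>9/8$. By (6) and (14), $\check l/n\to x^*$. For $l=\check l+o(n)$ and $m=o(n)$, Lemma 2 shows that the bracket in (8) is asymptotic to

$$\frac12\Big[2^{m-l}(1+\beta)^{n-m}+2^{-r}(1+\alpha)^{n-m}\Big]. \tag{16}$$

For $m=0$, this equals $\Pi\cosh((l-\check l)\ln2)$. Rounding $\check l$ thus gives the upper bound in (15).

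By Theorems 8 and 10, $P^*(n,k)$ is asymptotic to (16) with $l=l^*$ and some $m=o(n)$. If $m\ge1$, the arithmetic–geometric mean inequality bounds (16) below by $\Pi\sqrt\zeta$. Since $\sqrt\zeta>\sqrt{9/8}=\cosh(\frac12\ln2)$, this contradicts the upper bound for large $n$. Hence $m=0$, and

$$\cosh((l^*-\check l)\ln2)\le(1+o(1))\cosh(\delta_n\ln2).$$

Together with $|l^*-\check l|\ge\delta_n$, this proves both claims. ∎

For $\alpha=\beta=0.02$, Theorem 10 covers $0.847<R<0.96$ except for the critical rate $47/51\approx0.922$. Corollary 11 applies to the part below that rate.

Table I checks the five mixed channels of [4] at the code rate used there. All five lie above both critical redundancies, and three satisfy (12). The results concern $n\to\infty$ at this rate and do not certify a numerical value at $n=1023$.

**Table I.** Conditions of Corollary 11 at $R=923/1023$. Each range runs from the critical value to the upper limit in (12).

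| Channel in [4] | $\alpha$ | $\beta$ | $x^*$ | Range for $x^*$ | $y^*$ | Range for $y^*$ | Covered |
|---|---|---|---|---|---|---|---|
| 2 | 0.035 | 0.005 | 0.028 | (0.010, 0.025) | 0.070 | (0.068, 0.124) | No |
| 3 | 0.025 | 0.015 | 0.042 | (0.030, 0.062) | 0.056 | (0.049, 0.094) | Yes |
| 4 | 0.020 | 0.020 | 0.049 | (0.039, 0.078) | 0.049 | (0.039, 0.078) | Yes |
| 5 | 0.015 | 0.025 | 0.056 | (0.049, 0.093) | 0.042 | (0.030, 0.061) | Yes |
| 6 | 0.005 | 0.035 | 0.070 | (0.068, 0.121) | 0.028 | (0.010, 0.024) | No |

**Remark 12.** Near the rate limit, (14) must replace (2). For Channel 3 and $0.956<R<0.96$, formula (2) gives $\lim\check l/n<\beta$, so $P_{\rm enc}\to1$ for every PLBC with that allocation. The allocation (14) gives an exponentially small failure probability at the same rates.

## IV. CONCLUSION

For regular redundancy rates, we determined the minimum failure probability of exactly masking PLBCs on the BDEC, including its leading constant. In this region, degeneracy is asymptotically worth exactly as much as leaving cells idle. Under the conditions of Corollary 11, no PLBC improves the minimized bound of Kim and Kumar by more than a factor $2+o(1)$.

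We have not treated the critical points, the redundancy rates beyond (12), or random errors in place of erasures. Theorem 5 holds without restrictions on the rates, so stronger converses for linear erasure codes can be inserted into it directly.

## APPENDIX

### A. Proof of Lemma 2

Consider a uniform $(j+1)\times(j+i+1)$ matrix. Row operations that depend only on its first column make that column zero below the top row. The lower right $j\times(j+i)$ block is then uniform, and the rank of the whole matrix exceeds the rank of the block by at most one. The kernel of the whole matrix is therefore at least as large as that of the block. Hence $\psi_{j+1}(i)\ge\psi_j(i)$, and $\psi(i)$ exists. Adding a column shows that $\psi$ is nondecreasing.

Since $1-2^{-\nu}\le(2^\nu-1)/2$ and $\mathbb E[2^\nu-1]\le2^i$,

$$\psi(i)\le\min\{1,2^{i-1}\}. \tag{17}$$

For $i\le0$, the probability that the columns are independent tends to $\prod_{s\ge1}(1-2^{i-s})\le\exp(-2^i)$. Thus $\psi(i)\ge\frac12(1-\exp(-2^i))$, and $2^{-i}\psi(i)\to1/2$ as $i\to-\infty$.

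Let $x>\kappa_p$. If $B$ is binomial with parameters $(N,\kappa_p)$, then

$$\phi_p(N,j)=2^{-j}(1+p)^N\,\mathbb E\big[2^{j-B}\psi(B-j)\big].$$

Since $B-j\to-\infty$ in probability, the expectation tends to $1/2$ by bounded convergence.

Let $p<x<\kappa_p$, so that $1<\sigma<2$. The ratio of the binomial weights in (5) at $j+i$ and at $j$ tends to $\sigma^{-i}$. These weights are log-concave. For small fixed $\epsilon$ and large $N$, the ratio is therefore at most $(\sigma-\epsilon)^{-i}$ when $i\ge0$, and at most $(\sigma+\epsilon)^{-i}$ when $i<0$. By (17), dominated convergence gives the stated constant.

The exponent and (7) follow from the formulas for $\gamma_p$. ∎

### B. Proof of Lemma 3

Let $\mathcal D$ have length $N$ and codimension at most $j$. Let $\mathcal F$ be $p$-random, and write $\nu=\dim\mathcal D(\mathcal F)$. All estimates below are uniform in $\mathcal D$.

**Case 1: $p<x<\kappa_p$.** We use the following theorem [16], [17]. For every matroid with rank function $\mathrm{rk}$, every $t$ and every $0<q\le1$, the polynomial

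$$\sum_{|\mathcal S|=t}q^{-\mathrm{rk}(\mathcal S)}\prod_{e\in\mathcal S}w_e$$

is log-concave on the positive orthant. We combine it with the familiar step of averaging over a transitive group.

For a distribution $\pi$ on $\mathbb F_2^d\setminus\{\mathbf 0\}$, let $G(\pi)$ be the mean of $2^{\rm rank}$ for $t$ independent samples from $\pi$. Apply the theorem with $q=1/2$ to the matroid that has $L$ copies of each nonzero vector $\mathbf v$, each of weight $\pi(\mathbf v)/L$. As $L\to\infty$, the polynomial tends to $G(\pi)/t!$, so $G$ is log-concave. It is also invariant under $\mathrm{GL}_d(\mathbb F_2)$. Averaging $\pi$ over this group shows that the uniform distribution maximizes $G$.

Replacing zero samples by a fixed nonzero vector cannot lower the rank. Also, $t$ uniform samples from $\mathbb F_2^d$ include zero with probability at most $t2^{-d}$. For $t$ independent samples from any distribution on $\mathbb F_2^d$, we conclude that

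$$\mathbb E\,2^{{\rm rank}-t}\le1-\psi_d(t-d)+t2^{-d}. \tag{18}$$

Now fix integers $i$ and $t>|i|$, and condition on $|\mathcal F|=j+i$. Take a parity-check matrix of $\mathcal D$ with $j$ rows. Order $\mathcal F$ at random and reveal its first $j+i-t$ cells. Their columns lie in a subspace $V\subseteq\mathbb F_2^j$ of dimension $j+i-t$. Then $2^{-\nu}\le2^{{\rm rank}-t}$, where the rank is that of the last $t$ columns in $\mathbb F_2^j/V$.

These $t$ cells are drawn without replacement from a pool whose size tends to infinity. Their law is therefore within $o(1)$ in total variation of independent sampling. Apply (18) with $d=t-i$, let $N\to\infty$, and then let $t\to\infty$. This gives

$$\liminf_{N\to\infty}\ \mathbb E\big[1-2^{-\nu}\,\big|\,|\mathcal F|=j+i\big]\ge\psi(i).$$

Summing over $i$ with Fatou's lemma, and using Lemma 2, proves the claim.

**Case 2: $\kappa_p<x<\omega_p$.** Identify a word with its support, and put

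$$Q=P(\nu\ge1),\qquad Z=\mathbb E[2^\nu-1]=\sum_{\mathbf c\in\mathcal D\setminus\{\mathbf 0\}}p^{|\mathbf c|},\qquad \Gamma=2^{-j}(1+p)^N.$$

The failure probability is at least $Q/2$, so it suffices to show that $Q\ge(1-o(1))\Gamma$. We may assume $Q\le\Gamma$. Since $D(\kappa_p\|p)=\kappa_p-\log(1+p)$, there is a fixed $\epsilon>0$ such that, for large $N$,

$$\log(1/Q)\ge N\big(D(\kappa_p\|p)+\epsilon\big). \tag{19}$$

*1) Large values of $\nu$.* Write $p_s=ps/(1-p+ps)$, so that $p_2=\kappa_p$. Choose $s>2$ with $D(p_s\|p)\le D(\kappa_p\|p)+\epsilon/2$. Let $f=s^\nu\mathbf 1\{\nu\ge1\}$ and $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

Subadditivity of entropy for product measures [18] gives $\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}_if$. Here $\mathrm{Ent}_i$ and $\mathbb E_i$ act on cell $i$ with all other cells fixed. Adding a cell raises $\nu$ by at most one, so there are three possibilities for the two values of $f$:

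- They are equal, and $\mathrm{Ent}_if=0$.
- Their ratio is $s$, and $\mathrm{Ent}_if=D(p_s\|p)\,\mathbb E_if$.
- They are $0$ and $s$, and $\mathrm{Ent}_if=s\log(1/p)\,\mathbb E_i\mathbf 1\{\nu\ge1\}$.

Therefore

$$\mathrm{Ent}f\le ND(p_s\|p)\,\mathbb Ef+Ns\log(1/p)\,Q.$$

Jensen's inequality gives $\mathrm{Ent}f\ge\log(1/Q)\,\mathbb Ef$. With (19), we obtain $\mathbb Ef\le CQ$ for the constant $C=2s\log(1/p)/\epsilon$. In particular, for every $J\ge1$,

$$Z\le CQ,\qquad \mathbb E[2^\nu;\ \nu>J]\le C(2/s)^JQ. \tag{20}$$

*2) Intermediate values of $\nu$.* We count pivotal cells, as in the threshold arguments of [19], [20]. The minimum distance $d$ of $\mathcal D$ satisfies $p^d\le Q$, so $d=\Omega(N)$ by (19).

Let $\mathcal W$ be the support of $\mathcal D(\mathcal F)$. If $\nu=u\ge2$, each cell of $\mathcal W$ is zero in exactly $2^{u-1}-1\ge(2^u-1)/3$ nonzero words of $\mathcal D(\mathcal F)$. Since $|\mathcal W|\ge d$,

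$$\frac d3\,\mathbb E[2^\nu-1;\ \nu=u]\le\sum_{\mathbf c\in\mathcal D\setminus\{\mathbf 0\}}p^{|\mathbf c|}\ \mathbb E\big[\,|\mathcal W\setminus\mathbf c|\,\mathbf 1\{\nu=u\}\ \big|\ \mathbf c\subseteq\mathcal F\big]. \tag{21}$$

Condition on $\mathbf c\subseteq\mathcal F$. The cells outside $\mathbf c$ remain independent. For $i\notin\mathbf c$, the event $\{\nu=u,\ i\in\mathcal W\}$ says exactly that $i$ belongs to $\mathcal F$ and is pivotal for $\{\nu\ge u\}$. Under the conditional law, its probability is

$$\frac1{1-p}\,\mathbb E\big[\mathbf 1\{\nu\ge u\}\,(\mathbf 1\{i\in\mathcal F\}-p)\big].$$

By Cauchy–Schwarz, the sum over $i\notin\mathbf c$ is at most $\sqrt{Np/(1-p)}$. Thus (21) gives $\mathbb E[2^\nu-1;\ \nu=u]=O(N^{-1/2})Z$, uniformly in $u\ge2$.

The event $\nu=1$ contributes at most $Q$ to $Z$. Summing over $2\le u\le J=\lceil\log N\rceil$ and using (20), we obtain

$$Z\le(1+o(1))\,Q. \tag{22}$$

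*3) A lower bound on $Z$.* This step is a weighted form of the argument behind the Elias bound [21]. Let $\mathbf z,\mathbf z'$ be independent $\tau_p$-random words. Since $2\tau_p(1-\tau_p)=p/(1+p)$,

$$P(\mathbf z+\mathbf z'=\mathbf c)=p^{|\mathbf c|}(1+p)^{-N}.$$

Let $\mathcal T$ be the set of words of weight at least $\tau_pN-N^{2/3}$. It has probability $1-o(1)$, and each of its words has probability at most $2^{-N\omega_p+o(N)}=o(2^{-j})$. Cauchy–Schwarz over the at most $2^j$ cosets of $\mathcal D$ gives

$$P(\mathbf z,\mathbf z'\in\mathcal T,\ \mathbf z+\mathbf z'\in\mathcal D)\ge(1-o(1))\,2^{-j}.$$

The event $\mathbf z=\mathbf z'\in\mathcal T$ contributes only $o(2^{-j})$. Hence $Z\ge(1-o(1))\Gamma$, and (22) completes the proof. ∎

### C. Proof of Lemma 7

Put $n'=n-m_0$ and $l'=l-m_0$. Since $n'\ge k$, we have $n'=\Theta(n)$. Let $a=\min\{y,\kappa_\alpha\}$ and $b=\min\{x,\kappa_\beta\}$, so that $a+b<1$. Choose $\theta'\in(\theta,1)$ such that (12) still holds with $\theta'$ in place of $\theta$, and put $t_0=\lceil\theta'n'\rceil$. We apply Theorem 5 with $g=l'+K$.

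*1) Choice of the labels.* Let $\gamma_\alpha$ and $\gamma_\beta$ be the functions of Lemma 2 for the redundancy rates $y$ and $x$. Both forms of $\gamma_p$ satisfy

$$\gamma_p(N,j)=p\,\gamma_p(N-1,j-1)+(1-p)\,\gamma_p(N-1,j). \tag{23}$$

Set

$$a_{t+1}=\frac{\alpha\,\gamma_\alpha(n'-t-1,\ r'-S_t-1)}{\gamma_\alpha(n'-t,\ r'-S_t)},\qquad b_{t+1}=\frac{\beta\,\gamma_\beta(n'-t-1,\ l'-S_t'-1)}{\gamma_\beta(n'-t,\ l'-S'_t)}. \tag{24}$$

Explicitly, $a_{t+1}=\kappa_\alpha$ if $y>\kappa_\alpha$, and $a_{t+1}=(r'-S_t)/(n'-t)$ if $y<\kappa_\alpha$. The same description applies to $b_{t+1}$. In particular, $(a_1,b_1)\to(a,b)$.

We use (24) for the first $t_0$ labels, unless one of the two probabilities moves more than $n^{-1/3}$ from its initial value. From that point on, or after $t_0$ labels, we switch to the constants $(a,b)$. Since $a+b<1$, this defines a valid label sequence for large $n$.

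*2) The typical event.* Up to the switch, the two sequences in (24) are martingales with increments $O(1/n)$. By Doob's maximal inequality, an early switch has probability $O(n^{-1/3})$. The processes $S_t-\sum_{s\le t}a_s$ and $S_t'-\sum_{s\le t}b_s$ are martingales with bounded increments. Hence there is an event $\mathcal G$ of probability $1-o(1)$ on which no early switch occurs and

$$S_t=at+o(n),\qquad S'_t=bt+o(n)\qquad\text{for all }t\le t_0.$$

All remaining estimates are uniform on $\mathcal G$ and over the codes.

On $\mathcal G$ we have $t_0-S_{t_0}=(1-a)\theta'n'+o(n)$. This exceeds $g=xn'+o(n)$, because $(1-a)\theta=x$. Since $t-S_t$ is nondecreasing and $T-S_T\le g$, it follows that $T<t_0$. By (23) and (24), the likelihood ratios telescope:

$$L_\alpha=\frac{\gamma_\alpha(n',r')}{\gamma_\alpha(n'-T,\ r'-S_T)},\qquad L_\beta=\frac{\gamma_\beta(n',l')}{\gamma_\beta(n'-T,\ l'-S'_T)}. \tag{25}$$

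*3) The two erasure codes.* Let $|m-m_0|\le K$. On $\mathcal G$, we have $n-m-T=\Theta(n)$ and

$$\frac{r'-S_T}{n-m-T}=a+(y-a)\frac{n'}{n'-T}+o(1).$$

If $y<\kappa_\alpha$, this ratio tends to $y$. If $y>\kappa_\alpha$, it stays in a compact subset of $(\kappa_\alpha,\omega_\alpha)$ by the choice of $\theta'$. In either case, Lemmas 2 and 3 apply with the same $\gamma_\alpha$ and the same constant $c$ as at the rate $y$. By (25),

$$L_\alpha\,\varepsilon_\alpha(n-m-T,\ r'-S_T)\ge(1-o(1))\,c\,\gamma_\alpha(n',r')\,\frac{\gamma_\alpha(n-m-T,\ r'-S_T)}{\gamma_\alpha(n'-T,\ r'-S_T)}.$$

By (7), the last fraction and $\gamma_\alpha(n-m,r')/\gamma_\alpha(n',r')$ are both asymptotic to $\big(\frac{1-a}{1-\alpha}\big)^{m-m_0}$. Since $r\le r'$, we obtain

$$L_\alpha\,\varepsilon_\alpha(n-m-T,\ r-S_T)\ge(1-o(1))F_1(m). \tag{26}$$

On the defect side, the redundancy rate is $b+(x-b)n'/(n'-T)+o(1)$, and the corresponding fractions are asymptotic to $(b/\beta)^{m-m_0}$. The same computation gives

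$$L_\beta\,\varepsilon_\beta(n-m-T,\ l-m-S'_T)\ge(1-o(1))F_0(m). \tag{27}$$

*4) Adding the bounds.* The expectations in (9) and (10) are taken under the same law, so we can add their integrands. We have $l-g=m_0-K$, and hence $M\ge\max\{0,m_0-K\}$. There are three cases on $\mathcal G$.

- If $M=m_0-K$, which requires $m_0\ge K$, use (26) with $m=M$.
- If $|M-m_0|<K$, use both (26) and (27) with $m=M$.
- If $M\ge m_0+K$, note that $l-M-S_T'=T-S_T-S_T'\ge0$. By (4), the integrand of (10) is at least the left side of (27) with $m=m_0+K$.

In each case, the sum of the integrands is at least the right side of (13). Since $P(\mathcal G)\to1$, the lemma follows. ∎

### D. Proof of Theorem 8

Use $F_0$ and $F_1$ from Lemma 7 with $r'=r$. Put $F=F_0+F_1$, and let $m_0$ minimize $F$ on $\{0,\dots,l\}$. Since $\psi$ is nondecreasing, $F_0$ is nondecreasing and $F_1$ is nonincreasing.

If $m/n\to u$ with $u$ close to $\mu$, Lemma 2 shows that $F_0(m)$ and $F_1(m)$ have the exponents

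$$e_0(u)=(1-u)E_\beta\Big(\frac{\lambda-u}{1-u}\Big),\qquad e_1(u)=\max_{0\le s\le1}\big[s\rho-(1-u)\log(1-\alpha+\alpha2^s)\big].$$

Near $\mu$, both are positive, $e_0$ is strictly decreasing, and $e_1$ is strictly increasing. Moreover $e_0(\mu)\le e_1(\mu)$, with equality if $\mu>0$. Together with the monotonicity of $F_0$ and $F_1$, this gives $m_0/n\to\mu$ and $F(m_0)=2^{-ne_0(\mu)+o(n)}$. Since $x>0$, we also have $l-m_0\to\infty$.

Let $a$ and $b$ be as in Appendix C. For $m=m_0+O(1)$, Lemma 2 gives

$$\frac{F_0(m+1)}{F_0(m)}\to\frac b\beta>1,\qquad \frac{F_1(m+1)}{F_1(m)}\to\frac{1-a}{1-\alpha}<1. \tag{28}$$

Hence $F(m_0+1)\ge F(m_0)$ implies $F_1(m_0)=O(F_0(m_0))$. Likewise, if $m_0\ge1$, then $F(m_0-1)\ge F(m_0)$ implies $F_0(m_0)=O(F_1(m_0))$. By (28), there is a constant $K$ such that, for large $n$,

$$F_0(m_0+K)\ge F(m_0),\qquad\text{and}\qquad F_1(m_0-K)\ge F(m_0)\ \text{ whenever }m_0\ge K.$$

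Lemma 7 now gives $P_{\rm enc}+P_{\rm dec}\ge(1-o(1))\,\Phi(n,k,l)$ for every sequence of PLBCs. For optimal codes, Proposition 4 gives $P_{\rm f}\le\Phi(n,k,l)\to0$, so $P_{\rm f}\sim P_{\rm enc}+P_{\rm dec}$. The two bounds match. ∎

### E. Proof of Theorem 10

Write $E^*=E_\beta(x^*)=E_\alpha(y^*)>0$. Proposition 4 with $l=\lfloor x^*n\rfloor$ gives

$$P^*(n,k)\le2^{-nE^*+o(n)}. \tag{29}$$

Take optimal codes with allocations $l^*$, and consider any subsequence on which $l^*/n\to\lambda$.

Suppose that $\lambda<x^*$. Choose $x'\in(\max\{\lambda,\beta\},x^*)$ with $x'\ne\kappa_\beta$. Regularity gives $x^*<\omega_\beta$, so Lemma 3 yields

$$P_{\rm enc}\ge\varepsilon_\beta(n,\lfloor x'n\rfloor)\ge2^{-nE_\beta(x')-o(n)}.$$

This contradicts (29).

Suppose that $\lambda>x^*$. Put $u=(\lambda-x^*)/(1-x^*)\in(0,\lambda)$ and $m_0=\lfloor un\rfloor$. Then

$$\frac{l^*-m_0}{n-m_0}\to x^*,\qquad \frac{n-k-l^*}{n-m_0}\to1-x^*-\frac R{1-u}<y^*.$$

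Lemma 7 therefore applies with $r'=\lceil y^*(n-m_0)\rceil$ and $K=1$. Every entry in (13) equals $2^{-n(1-u)E^*+o(n)}$, which again contradicts (29).

Thus $l^*/n\to x^*$. Theorem 8 applies to the sequence $l^*$ with $\mu=0$, and gives

$$P^*(n,k)\sim\Phi(n,k,l^*)=2^{-nE^*+o(n)}.$$

By Proposition 4, $P^*(n,k)\le\min_l\Phi(n,k,l)\le\Phi(n,k,l^*)$, and the theorem follows. ∎

## REFERENCES

[1] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Inf. Transm.*, vol. 10, no. 2, 1974.

[2] B. S. Tsybakov, "Defect and error correction," *Probl. Inf. Transm.*, vol. 11, no. 3, 1975.

[3] C. Heegard, "Partitioned linear block codes for computer memory with 'stuck-at' defects," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[4] Y. Kim and B. V. K. Vijaya Kumar, "Redundancy allocation in finite-length nested codes for nonvolatile memories," arXiv:1803.00117, 2018.

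[5] Y. Kim and B. V. K. Vijaya Kumar, "Duality between erasures and defects," arXiv:1602.03536, 2016.

[6] H. Al Kim, S. Puchinger, L. Tolhuizen, and A. Wachter-Zeh, "Coding and bounds for partially defective memory cells," *Des. Codes Cryptogr.*, vol. 91, 2023.

[7] I. Djurdjevic, R. Mateescu, and C. Guyot, "Reed-Muller codes for joint random and stuck-at error correction," arXiv:2605.21727, 2026.

[8] H. Tyagi and P. Narayan, "The Gelfand-Pinsker channel: Strong converse and upper bound for the reliability function," arXiv:0910.0653, 2009.

[9] P. Moulin and Y. Wang, "Capacity and random-coding exponents for channel coding with side information," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, 2007.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[11] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

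[12] N. Delfosse and G. Zémor, "Upper bounds on the rate of low density stabilizer codes for the quantum erasure channel," *Quantum Inf. Comput.*, vol. 13, 2013.

[13] H. Mao and K. Fang, "Reliability of quantum communication over erasure channels," arXiv:2611.24054, 2026.

[14] A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, "Quantum error correction via codes over GF(4)," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, vol. 10, 1967.

[16] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[17] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," *Ann. of Math.*, vol. 199, 2024.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, ch. 4.

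[19] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[20] H. D. Pfister, O. Sprumont, and G. Zémor, "From bit to block: Decoding on erasure channels," preprint, 2025.

[21] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977, ch. 17.
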